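# When do the blocks of a multi-adjoint concept lattice come from independent subcontexts?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aragón, Medina and Ramírez-Poussa proved that a fuzzy context decomposes into independent subcontexts if and only if its multi-adjoint concept lattice decomposes into independent blocks. They assume that the context is normalized, that the conjunctors satisfy the boundary condition, and that the concept lattice satisfies the ascending chain condition. We extend their notion of independence to all contexts and all frames, and we use no chain condition. We characterize the frames over which the equivalence holds for every context; they include all frames over chains. For frames with the boundary condition, we find all the contexts for which it fails. These form one explicit family, and their concept lattices decompose in exactly one way, into two blocks. For every other context over such a frame, the decompositions of the context and of the lattice are in bijection.

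*Keywords:* formal concept analysis, multi-adjoint frame, independent subcontext, block, prime element

## 1. Introduction

A large data table is easier to analyse when it splits into parts that can be treated separately. In formal concept analysis [9] the table is a context and its content is displayed by a concept lattice, so one wants to know how splittings of the two objects are related. For Boolean data this is well understood: disjoint unions of contexts correspond to horizontal sums of lattices [9], and Dubois and Prade [8] described the independent parts of a context by modal operators.

For graded data, Aragón, Medina and Ramírez-Poussa studied the problem through necessity operators and thresholds [1, 3], and related independent subcontexts to blocks of multi-adjoint concept lattices in [2]. The main theorem of [2], recalled below as Theorem 1, is the starting point of this paper. Its hypotheses are restrictive. Normalization excludes every table having a row without zeros, and the chain condition can fail for a $2\times2$ table over $[0,1]$. More general frames and a procedure for computing decompositions are left in [2] as future work.

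A fuzzy concept lattice is also the concept lattice of a Boolean context formed by graded copies of the attributes and objects [5, 10], so its blocks can always be read from that larger context. However, copies of one attribute may fall into different blocks, and then the blocks do not come from subcontexts. We determine when this happens. With a definition of independence that agrees with that of [2] under its hypotheses, we prove the following.

- Over any frame, every decomposition of a context gives a decomposition of its lattice, whose blocks are computed from the subcontexts (Theorem 10).
- All decompositions arise in this way, for every context over a given frame, if and only if the same is true for its $1\times2$ and $2\times1$ contexts (Theorem 14). Frames over chains have this property.
- Under the boundary condition, the only exceptions are the *bordered* contexts of Definition 16 (Theorem 20). If the conjunctors are also associative, exceptions exist precisely when the frame has two incomparable prime elements (Corollary 21).

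Section 2 fixes the notation and Section 3 describes blocks as unions of components. Section 4 introduces independent subcontexts of an arbitrary context. Section 5 relates them to blocks over arbitrary frames, and Section 6 treats frames with the boundary condition. Section 7 contains the conclusions.

## 2. Preliminaries

We follow [10]. A *multi-adjoint frame* $(L_1,L_2,P,\&_1,\dots,\&_n)$ consists of complete lattices $L_1,L_2$, a poset $P$, and conjunctors $\&_i\colon L_1\times L_2\to P$ with implications such that
$$x\le z\swarrow^i y\iff x\mathbin{\&_i}y\le z\iff y\le z\nwarrow_i x .$$
The conjunctors are order-preserving in both arguments. The bounds of $L_1$ and $L_2$ are written $\bot$ and $\top$.

A *context* $\mathcal C=(A,B,R,\sigma)$ consists of disjoint non-empty sets of attributes and objects, a relation $R\colon A\times B\to P$ and a mapping $\sigma\colon A\times B\to\{1,\dots,n\}$. We write $\&_{ab}$, $\swarrow^{ab}$, $\nwarrow_{ab}$ for the operators with index $\sigma(a,b)$. For $g\in L_2^B$ and $f\in L_1^A$, let
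$$g^\uparrow(a)=\bigwedge_{b\in B}R(a,b)\swarrow^{ab}g(b),\qquad f^\downarrow(b)=\bigwedge_{a\in A}R(a,b)\nwarrow_{ab}f(a).$$
Then
$$f\le g^\uparrow\iff g\le f^\downarrow\iff f(a)\mathbin{\&_{ab}}g(b)\le R(a,b)\ \text{ for all } a,b. \tag{1}$$

A *concept* is a pair $c=\langle g_c,f_c\rangle$ with $g_c^\uparrow=f_c$ and $f_c^\downarrow=g_c$. Ordered by their extents $g_c$, the concepts form a complete lattice $(\mathcal M,\preceq)$ with bounds $\mathbf 0$ and $\mathbf 1$. In it, $g_{c\wedge d}=g_c\wedge g_d$ and $f_{c\vee d}=f_c\wedge f_d$.

Let $\alpha(a,x)$ be the concept with extent $b\mapsto R(a,b)\nwarrow_{ab}x$, and let $\beta(b,y)$ be the concept with intent $a\mapsto R(a,b)\swarrow^{ab}y$. They satisfy
$$
\begin{gathered}
c\preceq\alpha(a,x)\iff x\le f_c(a),\qquad \beta(b,y)\preceq c\iff y\le g_c(b),\\
\beta(b,y)\preceq\alpha(a,x)\iff x\mathbin{\&_{ab}}y\le R(a,b).
\end{gathered}\tag{2}
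$$
Exchanging attributes with objects, together with the two arguments of the conjunctors, reverses the order of $\mathcal M$. The word "dually" refers to this symmetry.

A frame satisfies the *boundary condition* if $L_1=L_2=P=L$ and $x\mathbin{\&_i}\top=\top\mathbin{\&_i}x=x$ for all $x$ and $i$. In that case
$$x\mathbin{\&_i}y\le x\wedge y,\qquad z\swarrow^i\top=z\nwarrow_i\top=z. \tag{3}$$

A context is *normalized* if every row and every column of $R$ contains both $\bot$ and another value. In [2], a decomposition of a normalized context into independent subcontexts amounts to partitions $\{A_\lambda\}_{\lambda\in\Lambda}$ of $A$ and $\{B_\lambda\}_{\lambda\in\Lambda}$ of $B$, with $|\Lambda|\ge2$, such that $R(a,b)=\bot$ and $\&_{ab}$ has no zero-divisors whenever $a\in A_\lambda$, $b\in B_\mu$ and $\lambda\ne\mu$.

**Theorem 1 ([2]).** *Assume that the frame satisfies the boundary condition, $\mathcal C$ is normalized and $\mathcal M$ satisfies the ascending chain condition. Then $\mathcal C$ has a decomposition into independent subcontexts if and only if $\mathcal M$ has a decomposition into independent blocks.*

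Our proofs do not use this theorem.

## 3. Blocks and components of a lattice

Let $W$ be a lattice with bounds $\mathbf 0,\mathbf 1$. For $K\subseteq W$ put $K^*=K\setminus\{\mathbf 0,\mathbf 1\}$. The elements of $W^*$ are called *proper*.

**Definition 2 ([2]).** A *block* is a sublattice $K\ne W$ such that $K^*$ is non-empty and contains every proper element comparable with one of its members. A *decomposition into independent blocks* is a family of blocks with union $W$ whose sets $K^*$ are pairwise disjoint.

We identify two decompositions having the same sets $K^*$. The *components* of $W$ are the connected components of the comparability graph of $W^*$.

**Lemma 3.**
1. *If $c$ and $d$ lie in different components, then $c\wedge d=\mathbf 0$ and $c\vee d=\mathbf 1$.*
2. *The decompositions of $W$ into independent blocks correspond bijectively to the partitions of its set of components into at least two classes.*

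*Proof.* If $c\wedge d\neq\mathbf 0$, it is a proper element comparable with both $c$ and $d$. The same applies to $c\vee d$, and this proves (1).

If $K$ is a block, $K^*$ is a non-empty union of components. A decomposition has at least two blocks because $W$ is not a block. Conversely, let $U$ be a union of some, but not all, of the components. Then $U\cup\{\mathbf 0,\mathbf 1\}$ is a sublattice, because $c\wedge d$ and $c\vee d$ are comparable with $c$. Hence it is a block. $\square$

## 4. Independent subcontexts of an arbitrary context

Unless otherwise stated, the frame and the context are arbitrary. The role of the value $\bot$ in a normalized context is taken by the least intent and the least extent,
$$\rho=f_{\mathbf 1}=g_\top^{\uparrow},\qquad \kappa=g_{\mathbf 0}=f_\top^{\downarrow},$$
where $g_\top$ and $f_\top$ are constantly $\top$. Every concept satisfies $f_c\ge\rho$ and $g_c\ge\kappa$. It is proper exactly when $f_c\ne\rho$ and $g_c\ne\kappa$. By (1),
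$$x\mathbin{\&_{ab}}y\le R(a,b)\quad\text{whenever } x\le\rho(a)\text{ or }y\le\kappa(b). \tag{4}$$

**Definition 4.** An attribute $a$ and an object $b$ are *linked* if $x\mathbin{\&_{ab}}y\le R(a,b)$ for some $x\not\le\rho(a)$ and $y\not\le\kappa(b)$. An element of $A\cup B$ is *active* if it is linked to some element. The *link graph* $\Gamma$ has the active elements as vertices and the linked pairs as edges.

**Definition 5.** A *decomposition of $\mathcal C$ into independent subcontexts* is a partition of the active elements into at least two classes $A_\lambda\cup B_\lambda$, with no link between different classes. Here $A_\lambda\subseteq A$ and $B_\lambda\subseteq B$, and the restriction of $\mathcal C$ to $A_\lambda\times B_\lambda$ is denoted by $\mathcal C_\lambda$.

Equivalently, a decomposition is a partition of the components of $\Gamma$ into at least two classes. In particular, $A_\lambda$ and $B_\lambda$ are non-empty.

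Under the boundary condition, links can be read directly from the table. By (3), $\rho(a)$ is then the infimum of the row of $a$, and $\kappa(b)$ is the infimum of the column of $b$. We call an attribute or object *full* if this infimum is $\top$. Full elements are not active. As usual, $p\ne\top$ is *prime* for $\&$ if $x\mathbin{\&}y\le p$ implies $x\le p$ or $y\le p$.

**Proposition 6.** *Assume the boundary condition, and let $a$ and $b$ be not full. They are not linked if and only if $R(a,b)=\rho(a)=\kappa(b)$ and this value is prime for $\&_{ab}$. For normalized contexts, Definition 5 coincides with the definition of [2].*

*Proof.* Suppose that $a$ and $b$ are not linked. Since $\top\mathbin{\&_{ab}}R(a,b)=R(a,b)$ and $\top\not\le\rho(a)$, we get $R(a,b)\le\kappa(b)$, and so $R(a,b)=\kappa(b)$. Dually, $R(a,b)=\rho(a)$. When these equalities hold, the absence of a link says precisely that $R(a,b)$ is prime.

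In a normalized context, $\rho$ and $\kappa$ are constantly $\bot$. Hence every entry different from $\bot$ is a link, and all elements are active. Finally, $\bot$ is prime for a conjunctor exactly when the conjunctor has no zero-divisors. $\square$

**Example 7.** Let $L=[0,1]$. Assign the Łukasiewicz t-norm to $(a_1,b_1)$ and the Gödel t-norm to the other pairs of the following relation.

| $R$ | $b_1$ | $b_2$ |
|---|---|---|
| $a_1$ | 0.8 | 0.3 |
| $a_2$ | 0.6 | 1 |

Here $\rho=(0.3,0.6)$ and $\kappa=(0.6,0.3)$. Every value below $1$ is prime for the Gödel t-norm, so the only links are $a_1b_1$ and $a_2b_2$. The context decomposes although it contains no zero.

The following notion connects concepts with links. The *support* of a concept $c$ is
$$S(c)=\{a\in A\mid f_c(a)\ne\rho(a)\}\cup\{b\in B\mid g_c(b)\ne\kappa(b)\}.$$

**Lemma 8.** *Let $c$ and $d$ be proper concepts.*
1. *$S(c)$ contains an attribute and an object, and each of its attributes is linked to each of its objects.*
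2. *Every linked pair lies in the support of a proper concept.*
3. *If $c\preceq d$, then $S(c)\cap S(d)\neq\varnothing$.*
4. *If $a\in S(c)$, then $\alpha(a,f_c(a))$ is a proper concept above $c$. If $b\in S(c)$, then $\beta(b,g_c(b))$ is a proper concept below $c$.*

*Proof.* Item (1) follows from the description of the proper concepts and from equation (1). If $x,y$ witness a link between $a$ and $b$, then $h=\beta(b,y)$ satisfies $f_h(a)\ge x$ and $g_h(b)\ge y$, which gives item (2). For item (3), every object of $S(c)$ belongs to $S(d)$. Item (4) follows from equation (2), which shows that $\alpha(a,x)=\mathbf 1$ only if $x\le\rho(a)$, and dually. $\square$

In particular, an inactive element has the same degree in all proper concepts. This is why Definition 5 leaves such elements aside.

## 5. Relationship between blocks and subcontexts in arbitrary frames

By Lemma 8(1) and (3), the supports of all the concepts in a component $U$ of $\mathcal M$ lie in a single component $\pi(U)$ of $\Gamma$. By Lemma 8(2), the mapping $\pi$ is surjective.

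**Definition 9.** An element of $A\cup B$ is *shared* by the proper concepts $c$ and $d$ if it belongs to $S(c)\cap S(d)$ and $c,d$ lie in different components of $\mathcal M$.

**Theorem 10.** *Let $\mathcal C$ be any context over any frame.*
1. *If $\{\mathcal C_\lambda\}$ is a decomposition into independent subcontexts, then the sets*
$$K_\lambda=\{c\in\mathcal M^*\mid S(c)\subseteq A_\lambda\cup B_\lambda\}\cup\{\mathbf 0,\mathbf 1\}$$
*form a decomposition of $\mathcal M$ into independent blocks. Different decompositions of $\mathcal C$ give different decompositions of $\mathcal M$.*
2. *Restriction is an order isomorphism from $K_\lambda^*$ onto the set of concepts $\langle g,f\rangle$ of $\mathcal C_\lambda$ with $g\ne\kappa|_{B_\lambda}$ and $f\ne\rho|_{A_\lambda}$.*
3. *Every decomposition of $\mathcal M$ arises as in (1) if and only if no element is shared. This is also equivalent to $\pi$ being bijective.*

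*Proof.* (1) The sets $K_\lambda^*$ are obtained by pulling back a partition along the surjection $\pi$, so Lemma 3 applies.

(2) Outside $A_\lambda\cup B_\lambda$, a concept $c\in K^*_\lambda$ agrees with $\rho$ and $\kappa$. By (4), these values contribute only terms equal to $\top$ to the derivation operators. Hence the restriction of $c$ is a concept of $\mathcal C_\lambda$ of the stated kind, and restriction is an order embedding.

Conversely, let $\langle g,f\rangle$ be such a concept. By (4), $g\ge\kappa|_{B_\lambda}$ and $f\ge\rho|_{A_\lambda}$. Extend $g$ by $\kappa$ and $f$ by $\rho$, obtaining $\tilde g$ and $\tilde f$. As before, $\tilde g^\uparrow=f$ on $A_\lambda$. Choose $b\in B_\lambda$ with $g(b)\not\le\kappa(b)$. An attribute $a\notin A_\lambda$ is not linked to $b$, and $\tilde g^\uparrow(a)\mathbin{\&_{ab}}g(b)\le R(a,b)$. Therefore $\tilde g^\uparrow(a)=\rho(a)$. Thus $\tilde g^\uparrow=\tilde f$, and dually $\tilde f^\downarrow=\tilde g$. This concept belongs to $K_\lambda^*$.

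(3) If some element is shared, $\pi$ identifies two components. The partition of the components of $\mathcal M$ into singletons is then a decomposition that is not a pullback.

If no element is shared, each active element $z$ determines a unique component $\theta(z)$ of $\mathcal M$, namely the one containing the proper concepts whose support includes $z$. By Lemma 8(2), $\theta$ agrees on linked elements, so it induces a left inverse of $\pi$. Hence $\pi$ is bijective and every partition is a pullback. $\square$

When the conditions in Theorem 10(3) hold, we say that *the correspondence is bijective* for $\mathcal C$. In that case the components of $\Gamma$ give the finest decomposition of both $\mathcal C$ and $\mathcal M$, if there is any.

**Lemma 11.** *If an attribute $a$ is shared by $c$ and $d$, then $f_c(a)$ and $f_d(a)$ are incomparable, their meet is $\rho(a)$, and $\alpha(a,\top)=\mathbf 0$. The dual statement holds for objects.*

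*Proof.* By Lemma 3, $f_c(a)\wedge f_d(a)=f_{c\vee d}(a)=\rho(a)$. Both values are strictly greater than $\rho(a)$, so they are incomparable. By Lemma 8(4), $\alpha(a,f_c(a))$ and $\alpha(a,f_d(a))$ lie in different components. Their meet is therefore $\mathbf 0$, and $\alpha(a,\top)$ is below both. $\square$

**Corollary 12.** *The correspondence is bijective in each of the following cases.*
1. *$L_1$ and $L_2$ are chains.*
2. *$\alpha(a,\top)\neq\mathbf 0$ and $\beta(b,\top)\ne\mathbf 1$ for all $a\in A$ and $b\in B$.*
3. *The frame satisfies the boundary condition and $\mathcal C$ is normalized.*

*Proof.* The first two cases follow from Lemma 11. In the third, the extent of $\alpha(a,\top)$ is the row of $a$, which differs from $\kappa=\bot$, and dually. So the second case applies. $\square$

The third case is Theorem 1 without the chain condition.

**Example 13.** In Example 7, the first subcontext gives the concepts $\langle(y,0.3),(1.8-y,0.6)\rangle$ for $0.8\le y\le1$, and the second gives $\langle(0.6,1),(0.3,1)\rangle$. By Theorem 10, these are all the proper concepts. The first block contains infinite ascending chains.

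We now characterize the frames for which no hypothesis on the context is needed. For $p,q\in P$ and $i,j\in\{1,\dots,n\}$, define
$$
\begin{aligned}
N_1(p,q,i,j)&=\{(p\swarrow^iy)\wedge(q\swarrow^jy')\mid y,y'\in L_2\}\subseteq L_1,\\
N_2(p,q,i,j)&=\{(p\nwarrow_ix)\wedge(q\nwarrow_jx')\mid x,x'\in L_1\}\subseteq L_2 .
\end{aligned}
$$
The first set consists of the intents of a context with one attribute and two objects. With the order of $L_1$, it is a lattice dual to the concept lattice of that context. Likewise, the second is the lattice of extents of a context with two attributes and one object.

**Theorem 14.** *For any multi-adjoint frame, the following statements are equivalent.*
1. *The correspondence is bijective for every context.*
2. *Every context whose concept lattice has a decomposition into independent blocks has a decomposition into independent subcontexts.*
3. *None of the lattices $N_1(p,q,i,j)$ and $N_2(p,q,i,j)$ has a decomposition into independent blocks.*

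*Proof.* Clearly (1) implies (2). A context with only one attribute or only one object has no decomposition, so (2) implies (3).

Suppose that (1) fails. By Theorem 10 and duality, we may assume that in some context an attribute $a$ is shared by concepts $c$ and $d$. Choose objects $b\in S(c)$ and $b'\in S(d)$, possibly equal, and put
$$N=N_1\big(R(a,b),R(a,b'),\sigma(a,b),\sigma(a,b')\big).$$
The elements of $N$ are the values $f_h(a)$, where $h=\beta(b,y)\vee\beta(b',y')$ and $y,y'\in L_2$.

By Lemma 8(4), $c'=\beta(b,g_c(b))$ and $d'=\beta(b',g_d(b'))$ are proper concepts below $c$ and $d$, respectively. Hence $a$ is also shared by $c'$ and $d'$. The values $x_1=f_{c'}(a)$ and $x_2=f_{d'}(a)$ belong to $N$. By Lemma 11, they are incomparable and their meet is $\rho(a)$. So $\rho(a)$ is the bottom of $N$, the top of $N$ is $\top$, and $x_1,x_2\in N^*$.

Let $x=f_h(a)\in N^*$. Since $x\neq\top$, we have $h\ne\mathbf 0$. Since $x\not\le\rho(a)$, we have $\alpha(a,x)\ne\mathbf 1$. As $h\preceq\alpha(a,x)$, the concept $\alpha(a,x)$ is proper. Thus $x\mapsto\alpha(a,x)$ is an order-reversing mapping $N^*\to\mathcal M^*$. It sends $x_1$ into the component of $c$ and $x_2$ into that of $d$. Therefore $x_1$ and $x_2$ lie in different components of $N$, and (3) fails by Lemma 3. $\square$

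The links often determine more than the components. The *order complex* of a poset has its finite non-empty chains as simplices. The *Dowker complex* [7] of the link relation has as simplices the finite non-empty sets of attributes linked to a common object. For finite Boolean contexts the next result is known; see [4, Proposition 5.7].

**Proposition 15.** *Assume that no value of $\rho$ or $\kappa$ is the meet of two strictly greater elements, as happens when $L_1$ and $L_2$ are chains. Then the order complex of $\mathcal M^*$ is homotopy equivalent to the Dowker complex of the link relation.*

*Proof.* We use the nerve theorem [6, Theorem 10.6]: a simplicial complex covered by subcomplexes, all of whose non-empty finite intersections are contractible, is homotopy equivalent to the nerve of the cover.

The sets $U_a=\{c\in\mathcal M^*\mid a\in S(c)\}$ are down-sets of $\mathcal M^*$ and cover it. Hence their order complexes cover that of $\mathcal M^*$. Let $T\subseteq A$ be finite and non-empty, and put $U_T=\bigcap_{a\in T}U_a$. By the hypothesis on $\rho$, the set $U_T$ is closed under binary joins. If it is non-empty, every finite subcomplex of its order complex lies in a cone, so this order complex is contractible.

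If $U_T\ne\varnothing$, then $T$ is linked to a common object by Lemma 8(1). Conversely, suppose that every $a\in T$ is linked to $b$. Choose proper concepts $c_a$ with $a,b\in S(c_a)$. By the hypothesis on $\kappa$, the support of $\bigwedge_{a\in T}c_a$ contains $b$, so this meet is proper and belongs to $U_T$. Hence the nerve is the Dowker complex. $\square$

## 6. Frames with the boundary condition

In this section, except in Example 23, the frame satisfies the boundary condition. The lattice $L$ and the context are otherwise arbitrary. Our aim is to list all the contexts with a shared element. For $p\in L$, put
$$A^p=\{a\in A\mid\rho(a)\le p\},\qquad B^p=\{b\in B\mid\kappa(b)\le p\}.$$

**Definition 16.** An element $p\neq\top$ *cuts* $\mathcal C$ if $A^p$ and $B^p$ are non-empty and, for all $(a,b)\in A^p\times B^p$ and $x,y\in L$,
$$x\mathbin{\&_{ab}}y\le R(a,b)\quad\text{implies}\quad x\le p\ \text{ or }\ y\le p.$$
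The context is *bordered* if it is cut by two incomparable elements $u,v$ such that all values of $\rho$ and $\kappa$ belong to $\{u\wedge v,u,v,\top\}$, and at least one of these values is $u\wedge v$.

The table of a bordered context has a rigid form. Let $w=u\wedge v$, $A_z=\rho^{-1}(z)$ and $B_z=\kappa^{-1}(z)$. We always have $R(a,b)\ge\rho(a)\vee\kappa(b)$. If $p$ cuts $\mathcal C$, taking $x=\top$ and $y=R(a,b)$ gives $R(a,b)\le p$ on $A^p\times B^p$. So, apart from full rows and columns, $R$ is as in Table 1, where some of the sets may be empty.

| $R$ | $B_u$ | $B_v$ | $B_w$ |
|---|---|---|---|
| $A_v$ | $\ge u\vee v$ | $v$ | $v$ |
| $A_u$ | $u$ | $\ge u\vee v$ | $u$ |
| $A_w$ | $u$ | $v$ | $u\wedge v$ |

*Table 1. The relation of a bordered context.*

The restrictions to $A_v\times B_u$ and $A_u\times B_v$ are the *diagonal subcontexts*. If a side of one of them is empty, the derivation operators still make sense and give a one-element concept lattice.

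The classification rests on two degrees attached to a concept:
$$\varepsilon(c)=\bigwedge_{b\in B}g_c(b),\qquad \iota(c)=\bigwedge_{a\in A}f_c(a).$$
Note that $\varepsilon(c\wedge d)=\varepsilon(c)\wedge\varepsilon(d)$ and $\iota(c\vee d)=\iota(c)\wedge\iota(d)$. Moreover, by (3),
$$\rho(a)=\varepsilon(\alpha(a,\top)),\qquad\kappa(b)=\iota(\beta(b,\top)). \tag{5}$$

**Lemma 17.** *Let $c$ and $d$ lie in different components of $\mathcal M$.*
1. *$\varepsilon(c)=\iota(d)$.*
2. *If $a$ is shared by $c$ and $d$, then $f_c(a)=\iota(c)$. If $b$ is shared by $c$ and $d$, then $g_c(b)=\varepsilon(c)$.*

*Proof.* (1) By (3) and Lemma 3, for all $a$ and $b$,
$$
\begin{aligned}
\varepsilon(c)\mathbin{\&_{ab}}g_d(b)&\le g_c(b)\wedge g_d(b)=\kappa(b)\le R(a,b),\\
f_c(a)\mathbin{\&_{ab}}\iota(d)&\le f_c(a)\wedge f_d(a)=\rho(a)\le R(a,b).
\end{aligned}
$$
The first line gives $\varepsilon(c)\le f_d(a)$ for all $a$, that is, $\varepsilon(c)\le\iota(d)$. The second gives $\iota(d)\le g_c(b)$ for all $b$, that is, $\iota(d)\le\varepsilon(c)$.

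(2) The concept $d'=\alpha(a,f_d(a))$ lies in the component of $d$, by Lemma 8(4). For every object $b$ we have $f_d(a)\mathbin{\&_{ab}}f_c(a)\le\rho(a)\le R(a,b)$, which means that $f_c(a)\le g_{d'}(b)$. Hence, by item (1),
$$f_c(a)\le\varepsilon(d')=\iota(c)\le f_c(a).$$
The statement for objects is dual. $\square$

**Proposition 18.** *If some element is shared, then $\mathcal C$ is bordered.*

*Proof.* Definition 16 is self-dual, so we may assume that an attribute $a_0$ is shared by $c_0$ and $d_0$. Let $U$ and $V$ be their components, and put $u=f_{c_0}(a_0)$ and $v=f_{d_0}(a_0)$. By Lemmas 11 and 17(2), $u$ and $v$ are incomparable, $\rho(a_0)=u\wedge v$, $u=\iota(c_0)$ and $v=\iota(d_0)$.

A concept $h$ in a third component would give $u=\varepsilon(h)=v$, by Lemma 17(1). Hence $\mathcal M^*=U\cup V$, and the same lemma yields
$$\varepsilon=v,\ \ \iota=u\ \text{ on }U,\qquad\qquad\varepsilon=u,\ \ \iota=v\ \text{ on }V.$$
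Since $\mathbf 0=c_0\wedge d_0$ and $\mathbf 1=c_0\vee d_0$, we have $\varepsilon(\mathbf 0)=\iota(\mathbf 1)=u\wedge v$. Also $\varepsilon(\mathbf 1)=\iota(\mathbf 0)=\top$. By (5), all values of $\rho$ and $\kappa$ belong to $\{u\wedge v,u,v,\top\}$.

It remains to prove that $v$ cuts $\mathcal C$; the argument for $u$ is obtained by exchanging $U$ and $V$. We have $a_0\in A^v$. If $b$ is an object of $S(d_0)$, then $\beta(b,g_{d_0}(b))$ belongs to $V$ and lies below $\beta(b,\top)$. Since $\iota$ is order-reversing, (5) gives $\kappa(b)\le v$. So $B^v\neq\varnothing$.

Now fix any $a\in A^v$ and $b\in B^v$. Since $f_{c_0}(a)\ge u$ and $u\not\le v$, we have $a\in S(c_0)$. For $d\in V$, either $f_d(a)=\rho(a)$, or $a$ is shared by $d$ and $c_0$ and then $f_d(a)=\iota(d)=v$. Thus
$$f_d(a)\le v\quad\text{for all } d\in V\cup\{\mathbf 1\}.$$
Similarly, $g_{d_0}(b)\ge u$ gives $b\in S(d_0)$. For $c\in U$, either $g_c(b)=\kappa(b)$ or $g_c(b)=\varepsilon(c)=v$. Thus
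$$g_c(b)\le v\quad\text{for all } c\in U\cup\{\mathbf 0\}.$$
If $x\mathbin{\&_{ab}}y\le R(a,b)$, then $h=\beta(b,y)$ satisfies $x\le f_h(a)$ and $y\le g_h(b)$. One of the last two displays applies to $h$, so $x\le v$ or $y\le v$. $\square$

**Proposition 19.** *If $\mathcal C$ is bordered, then $\mathcal M$ has exactly two components, and they are isomorphic to the concept lattices of the diagonal subcontexts. Every element of the non-empty set $A_w\cup B_w$ is shared.*

*Proof.* For $p\in\{u,v\}$, consider the up-set and the down-set
$$F_p=\{c\in\mathcal M\mid f_c\le p\text{ on }A^p\},\qquad G_p=\{c\in\mathcal M\mid g_c\le p\text{ on }B^p\}.$$
Since $p$ cuts $\mathcal C$, we have $F_p\cup G_p=\mathcal M$, $\mathbf 0\notin F_p$ and $\mathbf 1\notin G_p$. The restriction on the values of $\rho$ and $\kappa$ gives $F_u\cap F_v=\{\mathbf 1\}$ and $G_u\cap G_v=\{\mathbf 0\}$.

Put $U=F_u\cap G_v$ and $V=F_v\cap G_u$. Both sets consist of proper concepts. A proper concept in $F_u$ is not in $F_v$, so it is in $G_v$. A proper concept outside $F_u$ is in $G_u$, hence not in $G_v$, hence in $F_v$. Therefore $\mathcal M^*=U\cup V$. If a member of $U$ were comparable with a member of $V$, the greater of the two would lie in $F_u\cap F_v$, which is impossible.

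Let $c\in U$ and $a\in A^u$. For $b\in B^v$ we have $u\mathbin{\&_{ab}}g_c(b)\le u\wedge v\le R(a,b)$. For every other object, $u\le\kappa(b)\le R(a,b)$. Hence $f_c(a)\ge u$. Together with the dual argument, this gives
$$f_c=u\text{ on }A^u,\qquad g_c=v\text{ on }B^v,\qquad f_c,\,g_c=\top\text{ on full elements}. \tag{6}$$
So $c$ is determined by its restriction to $A_v$ and $B_u$. For $a\in A_v$ and $b\notin B_u$, Table 1 gives $g_c(b)\le R(a,b)$, and the term $R(a,b)\swarrow^{ab}g_c(b)$ equals $\top$. The dual statement also holds. Thus restriction is an order embedding of $U$ into the concept lattice of the diagonal subcontext $A_v\times B_u$.

To see that it is onto, let $\langle g,f\rangle$ be a concept of this subcontext. Its entries are at least $u\vee v$, and so are all values of $g$ and $f$, by (3). Extend $g$ and $f$ according to (6), obtaining $\tilde g\ge v$ and $\tilde f\ge u$. By Table 1 and (3), $\tilde f(a)\mathbin{\&_{ab}}\tilde g(b)\le R(a,b)$ for all $a,b$. Hence $c=\langle\tilde g^{\uparrow\downarrow},\tilde g^\uparrow\rangle$ satisfies $g_c\ge\tilde g$ and $f_c\ge\tilde f$. It follows that $c\notin G_u$ and $c\notin F_v$, so $c\in U$. The restriction of $c$ is a concept with extent at least $g$ and intent at least $f$, so it equals $\langle g,f\rangle$.

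The same argument applies to $V$ and $A_u\times B_v$. In particular, $U$ and $V$ are non-empty and have least elements, so they are the components. By (6) and its analogue for $V$, an element of $A_w\cup B_w$ has degree $u$ on one component and degree $v$ on the other. Both degrees differ from $w$, so the element is shared. $\square$

We can now state the full form of Theorem 1 for these frames.

**Theorem 20.** *Let $\mathcal C$ be any context over a frame with the boundary condition.*
1. *If $\mathcal C$ is not bordered, then its decompositions into independent subcontexts correspond bijectively to the decompositions of $\mathcal M$ into independent blocks.*
2. *If $\mathcal C$ is bordered, then it has no decomposition into independent subcontexts, while $\mathcal M$ has exactly one decomposition into independent blocks. There are two blocks, whose sets of proper elements are isomorphic to the concept lattices of the diagonal subcontexts.*

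*In particular, $\mathcal M$ decomposes if and only if $\mathcal C$ decomposes or is bordered. The correspondence is bijective whenever $\mathcal M$ has at least three components.*

*Proof.* Item (1) follows from Proposition 18 and Theorem 10. In case (2), Proposition 19 and Lemma 3 describe $\mathcal M$. The mapping $\pi$ is a non-injective surjection defined on a two-element set, so $\Gamma$ is connected and $\mathcal C$ has no decomposition. $\square$

For associative conjunctors, which include the products of complete residuated lattices, Theorem 14 takes a simple form.

**Corollary 21.** *Assume that the frame satisfies the boundary condition and that all its conjunctors are associative. The correspondence is bijective for every context if and only if the elements that are prime for at least one conjunctor are pairwise comparable.*

*Proof.* Let $u,v$ be incomparable and prime for $\&_i$ and $\&_j$, respectively. The $1\times2$ context with entries $u,v$ and conjunctors $\&_i,\&_j$ is bordered.

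Conversely, let a context be bordered, with elements $u,v$. Choose $(a,b)\in A^u\times B^u$ and write $\&=\&_{ab}$. Suppose that $x\mathbin{\&}y\le u$ and $x\not\le u$. Then
$$x\mathbin{\&}(y\mathbin{\&}v)=(x\mathbin{\&}y)\mathbin{\&}v\le u\wedge v\le R(a,b).$$
Since $u$ cuts the context, $y\mathbin{\&}v\le u$. Hence $y\mathbin{\&}v\le u\wedge v\le R(a,b)$. Using the cut again, together with $v\not\le u$, we obtain $y\le u$. So $u$ is prime for a conjunctor of the frame, and by symmetry so is $v$. $\square$

The next two examples show that the exceptional family is large, and that half of the boundary condition is not enough.

**Example 22.** Let $L=\{\bot,u,v,m,\top\}$, where $u\wedge v=\bot$ and $u\vee v=m<\top$, with the single conjunctor $\wedge$. The elements $u$ and $v$ are prime, and the following context is bordered.

| $R$ | $b_1$ | $b_2$ | $b_3$ |
|---|---|---|---|
| $a_1$ | $m$ | $v$ | $v$ |
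| $a_2$ | $u$ | $\top$ | $u$ |
| $a_3$ | $u$ | $v$ | $\bot$ |

Its proper extents are $(m,v,v)<(\top,v,v)$ and $(u,\top,u)$. Thus $\mathcal M$ is the pentagon, which decomposes although the context does not.

The diagonal entries $m$ and $\top$ may be replaced by arbitrary Boolean tables, written with $m$ for false and $\top$ for true. Every complete lattice is the concept lattice of a Boolean context [9]. By Proposition 19, any two complete lattices therefore occur as the components of a bordered context.

**Example 23.** Let $L=\{\bot,p_1,\dots,p_k,\top\}$, with $k\ge3$ and the $p_t$ pairwise incomparable. Define $x\mathbin{\&}y=x$ for $y\ne\bot$, and $x\mathbin{\&}\bot=\bot$. This operation preserves suprema in each argument, so it is a conjunctor. It has no zero-divisors and satisfies $x\mathbin{\&}\top=x$.

Take attributes $a_0,a_1,a_2$ and objects $b_1,\dots,b_k$. Put $R(a_s,b_t)=\bot$ if $s\equiv t\pmod 3$, and $R(a_s,b_t)=p_t$ otherwise. This context is finite and normalized. Its links are the entries different from $\bot$, so $\Gamma$ is connected. Its intents are the meets of sets of columns, and any two columns have meet $\bot$. Hence $\mathcal M$ has $k$ components. Both Theorem 1 and Theorem 20 therefore fail if only one side of the boundary condition is assumed.

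**Remark 24.** Fix a finite frame. For a finite context, $\rho$, $\kappa$, the links and the components of $\Gamma$ are computed in $O(|A||B|)$ steps. Under the boundary condition, Definition 16 is tested within the same bound by trying all pairs $u,v$. So, for finite frames satisfying the boundary condition or the conditions of Theorem 14, the decomposability of $\mathcal M$ is decided in time linear in the size of the table. The same computation gives the subcontexts that describe the finest decomposition, without listing the concepts.

## 7. Conclusions and future work

The three hypotheses of the equivalence in [2] play different roles. The ascending chain condition can be dropped. Normalization can be dropped at the price of one explicit family, the bordered contexts, whose lattices are completely described. The boundary condition and normalization can be dropped together exactly for the frames of Theorem 14, which include all frames over chains.

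Two questions remain. For frames that satisfy neither the boundary condition nor the conditions of Theorem 14, the exceptional contexts are characterized here only by the existence of a shared element. It would be useful to have a normal form for them under a one-sided boundary condition. It would also be interesting to know how the blocks change when small entries are discarded, in connection with the thresholds of [3].
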